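# An Inverse-Log-Squared Law for the Fluctuation Tolerance of Lossy Droop-Controlled Microgrids With Subquadratic Network Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction tubes certify a droop-controlled microgrid against persistent power fluctuations, but on a feeder of $N$ buses the certified amplitude per bus decays as a power of $N$. This paper shows that line losses make the true tolerance far larger. The model has first-order angle and voltage droop, lossy series lines without shunts, and heterogeneous parameters bounded away from zero and infinity. At most $O(r^d)$ buses lie within $r$ hops of any bus, with $d<2$. Starting from rest, every such network keeps its line angles and voltage deviations small for all time under arbitrary fluctuations of amplitude $c(\ln N)^{-2}(\ln\ln N)^{-C}$. The exponent $2$ is optimal: on a uniform feeder, an input of amplitude $C(\ln N)^{-2}$ and ramp rate $N^{-1+\varepsilon}$ drives a line angle through a full turn. A lossless feeder tolerates only $O(1/N)$. For fixed voltage magnitudes, the worst-case order is exactly $(\ln N)^{-2}$, also for $d=2$, and an explicit equilibrium-free certificate holds on every connected graph.

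## I. Introduction

A microgrid of grid-forming (GFM) converters must remain synchronized while generation and demand keep changing. Peng, He, Ru, and Geng [1] addressed this requirement without computing an equilibrium. They established semi-contraction of the coupled angle-voltage dynamics and converted the contraction rate into invariant tubes. That rate cannot exceed the slowest decay rate of the network, so the certified disturbance shrinks quickly with network size. This leaves a basic question: how large a persistent fluctuation can a large microgrid actually withstand?

Other certificates address different parts of the problem. Semi-contraction [2], delta dissipativity [3], and the maximum frequency deviation [4] give regional guarantees for lossy networks under constant injections. Bus-wise tests such as [5] are independent of network size but concern a given operating point. Periodic loads are known to change the loadability limit [6]. None of these results determines how the tolerance to arbitrary bounded inputs scales.

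The answer depends on line losses, which usually enter a certificate as a penalty. In a lossless feeder, a regional surplus must be transported, and the flow accumulates along the way. In a lossy feeder, a surplus $\delta$ per bus can be dissipated locally by flows of order $\sqrt\delta$. For phase oscillators with constant natural frequencies, this benefit of non-odd coupling was studied on chains in [7], [8], and through a continuum approximation and simulations in [9].

Time variation adds a second effect. Khanin, Khmelev, and Sobolevskii [10] proved that a bounded time-dependent potential can accelerate minimizers of the inviscid quadratic Hamilton–Jacobi equation on $\mathbb R^d$ to speeds logarithmic in time, and no further. Their theorem is the closest mathematical precedent. The summation over time scales and the accelerating disturbance used below follow their idea. Their proof relies on a variational formula for a scalar equation in a homogeneous space. A heterogeneous network with voltage dynamics has no such formula and, in general, no maximum principle.

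The contributions, for the model of Section II, are as follows.

1. A three-point inequality in time is proved for trajectories with small line angles and voltage deviations. It rests on an approximate comparison principle for networks of growth exponent $d<2$. Droop gains, time constants, and $R/X$ ratios need only lie in a fixed positive range.
2. On these networks, arbitrary fluctuations of amplitude $(\ln N)^{-2-o(1)}$ are shown to be safe from rest. For fixed voltages, an explicit certificate on arbitrary graphs gives the amplitude $c(\ln N)^{-2}$ for $d\le2$.
3. A matching disturbance is constructed on the uniform feeder. It also locates the limit of quasi-steady analysis on that feeder at ramp rate $N^{-1+o(1)}$.

Section II formulates the problem, and Section III derives the three-point inequality. Section IV proves the certificates, Section V establishes sharpness, and Section VI concludes.

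*Notation:* $\mathbf 1$ is the all-one vector. Inequalities and absolute values of vectors and matrices are entrywise. Unless stated otherwise, $c,C>0$ and implied constants depend only on the class parameters $(d,\Lambda)$ defined below and may change between occurrences.

## II. Preliminaries and Formulations

### A. System Modeling

Let $(\mathcal V,\mathcal E)$ be a connected graph with $N\ge16$ converter buses and diameter $D$. Line $(i,k)$ has series admittance $g_{ik}-\mathrm jb_{ik}$, and there are no shunts. With real angles, $\theta_{ik}=\theta_i-\theta_k$, and $V_i=1+v_i$, the flows are

$$
\begin{aligned}
P_{ik}&=g_{ik}(V_i^2-V_iV_k\cos\theta_{ik})+b_{ik}V_iV_k\sin\theta_{ik},\\
Q_{ik}&=b_{ik}(V_i^2-V_iV_k\cos\theta_{ik})-g_{ik}V_iV_k\sin\theta_{ik}.
\end{aligned}
$$

Put $P_i=\sum_kP_{ik}$ and $Q_i=\sum_kQ_{ik}$. In the nominal rotating frame, the droop dynamics of [1] read

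$$
\dot\theta_i=m_i\,(p_i(t)-P_i),\qquad \tau_i\dot v_i=-v_i+n_i\,(q_i(t)-Q_i).\tag{1}
$$

The input $u=(p,q)$ is the power reference minus the local constant-power load. We write (1) as $\dot x=f(x)+Bu$ and call $x=0$ the *rest state*.

### B. Network Class and Admissible Domain

**Definition 1.** A network belongs to $\mathcal N(d,\Lambda)$ if all $m_i,n_i,\tau_i,g_{ik},b_{ik}$ lie in $[1/\Lambda,\Lambda]$ and every ball of hop radius $r\ge1$ contains at most $\Lambda r^d$ buses.

Rings, ladders, and feeders with bounded laterals have $d=1$. Exponents $1<d<2$ allow branching and meshing at every scale. A square grid has $d=2$. Except in Lemma 1 and Section IV-B, we assume $1\le d<2$ and set $\sigma=(2-d)/8$.

The admissible domain is the convex set

$$\mathcal D_\gamma=\{x:\ |\theta_{ik}|\le\gamma\text{ on }\mathcal E,\ \ |v_i|\le\gamma\text{ on }\mathcal V\}.$$

**Definition 2.** The *fluctuation tolerance* $\delta^\star(\gamma)$ is the supremum of all $\delta$ such that every measurable input with $\|u(t)\|_\infty\le\delta$ keeps the trajectory from rest in $\mathcal D_\gamma$ for all $t\ge0$.

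### C. Line Losses and Site Coordinates

The loss on line $e=(i,k)$ is

$$\ell_e=P_{ik}+P_{ki}=g_{ik}\,|V_ie^{\mathrm j\theta_i}-V_ke^{\mathrm j\theta_k}|^2 .$$

**Lemma 1 (Local Power Balance).** *Let the line parameters lie in $[1/\Lambda,\Lambda]$, all voltages in $[1/2,2]$, and all line angles in $[-1,1]$. If $\chi:\mathcal V\to[0,1]$ equals one at both ends of a line with angle difference $\theta_e$, then*

$$c\,\theta_e^2\le\sum_i\chi_i^2P_i+C\sum_{(i,k)\in\mathcal E}(\chi_i-\chi_k)^2.$$

*Proof.* Orient each line so that $\chi_i\ge\chi_k$. Its contribution to $\sum_i\chi_i^2P_i$ is $\chi_i^2\ell-(\chi_i^2-\chi_k^2)P_{ki}$. Since $|P_{ki}|\le C\sqrt{\ell}$, this is at least $\frac12\chi_i^2\ell-C(\chi_i-\chi_k)^2$. Sum over lines and use $\ell_e\ge c\theta_e^2$. ∎

Give each bus two *sites* $(i,\pm)$, with coordinates and weights

$$x_{i,\pm}=\theta_i\pm\sqrt{m_i\tau_i/n_i}\;v_i,\qquad \mu_{i,\pm}=1/(2m_i).$$

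Any site vector $y$ has angle and voltage components $y^\theta,y^v$ defined by the same formula. Then

$$\langle y,x\rangle:=\sum_\alpha\mu_\alpha y_\alpha x_\alpha=\sum_i\Big(\frac{y^\theta_i\theta_i}{m_i}+\frac{\tau_iy^v_iv_i}{n_i}\Big),$$

and $\|\cdot\|$ is the associated norm. A uniform rotation adds a multiple of $\mathbf 1$.

Two sites are adjacent if their buses coincide or share a line, and $\operatorname{dist}$ is the resulting distance. Let $\operatorname{osc}_ex$ be the maximum minus the minimum of $x$ over the four sites of $e$. It is comparable to $|\theta_{ik}|+|v_i|+|v_k|$. Put $[x]=\max_e\operatorname{osc}_ex$ and $\nabla_ex=(\theta_{ik},v_i-v_k)^\top$.

We have $\langle y,f(x)\rangle=-\sum_eF_e(y,x)$, where $F_e$ is the sum of

$$y_i^\theta P_{ik}+y_i^v\big(Q_{ik}+v_i/(n_i\deg i)\big)$$

over both orientations of $e$. It is linear in $y$, and smooth and rotation-invariant in $x$. Moreover,

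$$F_e(\mathbf 1,x)=\ell_e(x)=g_e|\nabla_ex|^2+O((\operatorname{osc}_ex)^3).\tag{2}$$

The Jacobian $A=Df(0)$ satisfies $-\langle y,Ax\rangle=\sum_e\mathfrak a_e(y,x)$, with

$$\mathfrak a_e(y,x)=(\nabla_ey)^\top\begin{bmatrix}b_e&g_e\\-g_e&b_e\end{bmatrix}\nabla_ex+\sum_{i\in e}\frac{y_i^vv_i}{n_i\deg i}.$$

Consequently,

$$\mathfrak a_e(x,x)\ge c(\operatorname{osc}_ex)^2,\qquad|\mathfrak a_e(y,x)|\le C\operatorname{osc}_ey\,\operatorname{osc}_ex.\tag{3}$$

Thus $A\mathbf 1=A^*\mathbf 1=0$, and $A$ is Hurwitz on $\mathbf 1^\perp$.

Matrix entries, rows, and columns refer to kernels: $(Mx)_\alpha=\sum_\beta M(\alpha,\beta)x_\beta\mu_\beta$. Let $\bar\alpha$ be the other site at the bus of $\alpha$. Swapping sites reverses $v$ and transposes $\mathfrak a_e$. Hence every matrix function $M$ of $A$ obeys

$$M(\alpha,\beta)=M(\bar\beta,\bar\alpha).\tag{4}$$

## III. Comparison-Based Stability Analysis

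This section compares a trajectory with a slightly faster and a slightly slower copy of itself. Comparison with time-rescaled solutions is classical for order-preserving equations [11]. The main task is to replace order preservation.

### A. Near-Positivity of the Variational Dynamics

Call $y$ *$\kappa$-regular* if $y>0$ and $y_\alpha\le e^\kappa y_\beta$ for all adjacent sites.

**Lemma 2 (Positive Resolvent).** *There are $\kappa_0,\nu\in(0,1)$, depending only on $(d,\Lambda)$, with the following properties.*

*(i) If $y$ is $\kappa_0$-regular and $Ay\le\omega y$ with $0<\omega\le1$, then $y$ is $C\omega^{2\sigma}$-regular.*

*(ii) All rows and columns of $G=\nu(\nu I-A)^{-1}$ are $\kappa_0/2$-regular.*

Lemma 2, proved in Appendix A, says that the impulse response becomes positive after averaging over a time independent of $N$. The next lemma removes the averaging and allows the Jacobian to vary.

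For an integer $L$, put $T=L^{8/\sigma^3}$. Let $U(\alpha,\beta)$ be one for equal or adjacent sites and zero otherwise. Call a measurable $J(t)$ *admissible* if $J\mathbf 1=0$ and $|J-A|\le T^{-3}U$.

**Lemma 3 (Nearly Positive Transition Matrices).** *Let $\kappa>0$ and $L\ge L_0(\kappa,d,\Lambda)$. Let $\Phi$ be the transition matrix of an admissible $J$ over an interval of length $t\le2T$.*

*(i) $\|\Phi y\|_\infty\le CT\|y\|_\infty$ and $\|\Phi y-y\|_\infty\le CT[y]$ for all $y$.*

*(ii) If $t\ge T$, each row has the form $\Phi(\alpha,\cdot)=\pi-\psi$, where $\pi$ is $\kappa$-regular, $\psi\ge0$, and*

$$\sum_\beta\mu_\beta\psi_\beta\,(1+\operatorname{dist}(\alpha,\beta))\le2^{-L/2}.$$

**Lemma 4 (Approximate Comparison Principle).** *With $\kappa,L$ as above, let $\dot X=J(t)X+z(t)$ on $[t_0,t]$, where $J$ is admissible. Suppose that throughout this interval $[X]\le T^{-3}$, $\|z\|_\infty\le z_1\le1$, and $\langle\pi,z\rangle\le z_0\langle\pi,\mathbf 1\rangle$ for every $\kappa$-regular $\pi$, with $z_0\ge0$. Then*

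$$\max X(t)\le\max X(t_0)+C(z_0+2^{-L/2})(t-t_0)+CT^2\big(z_1+[X(t_0)]\big).$$

These lemmas are proved in Appendices B and C. The error that accumulates with time is exponentially small in $L$, while the permitted deviation of the Jacobian is polynomially small.

### B. The Three-Point Inequality

**Theorem 1 (Three-Point Inequality).** *Consider a network in $\mathcal N(d,\Lambda)$ with $d<2$. Let $L\ge L_0(d,\Lambda)$, $2^{-L/4}\le s\le\gamma\le T^{-5}$, and $h>0$. Suppose that on $[t-h/s,\,t+h]$ a solution of (1) lies in $\mathcal D_\gamma$ and $\|u-u^0\|_\infty\le2s^2$, for a constant $u^0$ with $\|u^0\|_\infty\le1$. Then every bus satisfies*

$$\theta_i(t+h)+\theta_i(t-h)-2\theta_i(t)\le Csh+\gamma^{3/2}.\tag{5}$$

*Proof.* Put $t_0=t-h/s$. For $t'\in[t_0,t]$, define

$$x^\pm(t')=x(t'\pm s(t'-t_0)),\qquad \bar x=\tfrac12(x^++x^-),\qquad\Delta=\tfrac12(x^+-x^-).$$

Let $Z$ have angle components $(\Delta^v_i)^2$ and zero voltage components. For a small constant $c_1>0$, set

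$$X=\bar x-x+c_1Z,\qquad J=\int_0^1Df(x+\lambda(\bar x-x))\,d\lambda .$$

Then $X(t_0)=0$, $[X]\le C\gamma$, and $|J-A|\le C\gamma U$, so $J$ is admissible. The constant $u^0$ cancels from $\dot{\bar x}-\dot x$. Hence $\dot X=JX+z$, with

$$z=\Big\{\frac{f(x^+)+f(x^-)}2-f(\bar x)\Big\}+\frac s2\{f(x^+)-f(x^-)\}+c_1(\dot Z-JZ)+O(s^2).$$

Write $o_e=\operatorname{osc}_e\Delta$. The voltage equation gives

$$\tau_i\dot\Delta_i^v=-\Delta_i^v+O\Big(s+\sum_{e\ni i}(|\nabla_e\Delta|+\gamma o_e)\Big).$$

It follows that $\|z\|_\infty\le C\gamma^2$ and

$$\dot Z^\theta_i\le-c(\Delta_i^v)^2+Cs^2+C\sum_{e\ni i}(|\nabla_e\Delta|^2+\gamma^2o_e^2).\tag{6}$$

Let $\pi$ be $\kappa$-regular, with $\kappa\le1$ and minimum $\pi_e$ on $e$. On that line, $\pi=\pi_e(\mathbf 1+O(\kappa))$. By (2), throughout $\mathcal D_\gamma$ the gradient of $F_e(\pi,\cdot)$ is $O((\kappa+\gamma)\pi_e)$, and its second derivative along $\Delta$ is

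$$\pi_e\big(2g_e|\nabla_e\Delta|^2+O((\kappa+\gamma)o_e^2)\big).$$

Therefore

$$\langle\pi,z-c_1\dot Z\rangle\le\sum_e\pi_e\big(-g_e|\nabla_e\Delta|^2+C(\kappa+\gamma)o_e^2+Cso_e+Cs^2\big).$$

Add the contribution of (6), and use $o_e^2\le C(|\nabla_e\Delta|^2+\sum_{i\in e}(\Delta_i^v)^2)$. Choose first $c_1$ small, then $\kappa$ small, and then $L_0$ large. This gives

$$\langle\pi,z\rangle\le\sum_e\pi_e(-c\,o_e^2+Cso_e+Cs^2)\le Cs^2\langle\pi,\mathbf 1\rangle .$$

Lemma 4 now yields $\max X(t)\le Csh+CT^2\gamma^2$. Finally, $X_i^\theta\le\max X$, $Z\ge0$, and $T^2\gamma^2\le\gamma^{8/5}$, which proves (5). ∎

Inequality (5) limits the rise of the mean frequency between two consecutive windows to $O(s)$, however long they are. Its sign comes from the convexity of the line losses.

## IV. Stability Assessment Under Persistent Fluctuations

### A. Coupled Angle-Voltage Dynamics

As in [1], the input may combine a slow component $\bar u$ and an arbitrary measurable component $\tilde u$.

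**Theorem 2 (Fluctuation Tolerance).** *Let $1\le d<2$ and $a=40/\sigma^3$. There is $c>0$ such that the following holds for every network in $\mathcal N(d,\Lambda)$ and every $0<\gamma\le c(\ln\ln N)^{-a}$. Let $u=\bar u+\tilde u$, where $\bar u$ is Lipschitz, $\bar u(0)=0$, and*

$$\|\bar u\|_\infty\le\gamma^a,\qquad\|\dot{\bar u}\|_\infty\le\frac{\gamma^a}{D\ln^3N},\qquad\|\tilde u\|_\infty\le\frac{\gamma^a}{\ln^2N}.\tag{7}$$

*Then the trajectory of (1) from rest stays in $\mathcal D_\gamma$ for all $t\ge0$.*

*Proof.* Extend $x$ and $u$ by zero to $t<0$. Steps 1 and 2 show that a trajectory lying in $\mathcal D_\gamma$ for all time actually lies in $\mathcal D_{\gamma/2}$. Step 3 removes the assumption.

*Step 1: Angle increments.* Set

$$L=\lfloor\gamma^{-1/a}\rfloor,\quad\epsilon=\gamma^{1/\sigma},\quad s=\frac{\gamma\epsilon}{\ln N},\quad H=\frac{\gamma^{3/2}}\epsilon,\quad k=\Big\lceil\log_2\frac D{\gamma^2}\Big\rceil .$$

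For $c$ small, $L\ge L_0$ and $2^{-L/4}\le s\le\gamma\le T^{-5}$. Also $ks\le C\epsilon$ and $\|u\|_\infty\le\epsilon$.

For $h\le2^kH$, the interval in Theorem 1 has length at most $4D\gamma^{-3/2}\epsilon^{-2}\ln N$. By (7), $\bar u$ varies by at most $s^2$ on it, and $\|\tilde u\|_\infty\le s^2$. Thus (5) holds for all $t$ and all such $h$.

Let $I(h)=\sup_{i,t}|\theta_i(t+h)-\theta_i(t)|$. Up to its error term, (5) bounds the increment over the second half of an interval from above by half the total increment. It bounds the increment over the first half from below in the same way. Every window is both a first half and a second half, so

$$I(h)\le\tfrac12I(2h)+Csh+\gamma^{3/2}.\tag{8}$$

Next apply Lemma 4 to $X=\pm x$, with $J=\int_0^1Df(\lambda x)\,d\lambda$ and $z=\pm Bu$. Since $\max x-\min x\le C\gamma D$, it gives $I(h)\le C\epsilon h+2D$ for every $h$. Iterating (8) $k$ times, we obtain for $h\le H$

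$$I(h)\le C\epsilon h+2^{1-k}D+Cksh+2\gamma^{3/2}\le C\gamma^{3/2}.\tag{9}$$

*Step 2: Line angles and voltages.* Fix a line $e$. Apply Lemma 1 with $\chi_i=(1-\operatorname{dist}(i,e)/R)_+$ and $R=\epsilon^{-1/2}$. By (9), the mean of $P_i=p_i-\dot\theta_i/m_i$ over $[t,t+H]$ is at most $C\epsilon$. Hence

$$\frac1H\int_t^{t+H}\theta_e^2\,dt'\le C(\epsilon R^d+R^{d-2})\le C\gamma^4 .$$

So $|\theta_e|\le C\gamma^2$ at some instant of this window, and (9) gives $|\theta_e(t)|\le C\gamma^{3/2}$. The voltage equation becomes

$$\tau_i\dot v_i=-v_i-n_i\sum_lb_{il}(v_i-v_l)+O(\gamma^{3/2}).$$

At a bus maximizing $|v_i|$, the sum has the restoring sign. Since $v(0)=0$, it follows that $\|v\|_\infty\le C\gamma^{3/2}$. Thus $x(t)\in\mathcal D_{\gamma/2}$.

*Step 3: Continuation.* We first show that an unforced trajectory staying in $\mathcal D_\gamma$ satisfies $[x]\to0$. For $\pi=e^{-Kx}$ with $K\ge1$ and $K\gamma\le1$, expansion on each line gives

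$$F_e(\pi,x)=\pi_e\big(\ell_e-K\mathfrak a_e(x,x)+O(K^2(\operatorname{osc}_ex)^3)\big).$$

By (3), this is nonpositive for a large constant $K$ and small $\gamma$. Hence $\frac d{dt}\langle\mathbf 1,e^{-Kx}\rangle=K\sum_eF_e(\pi,x)\le0$, and $x$ is bounded below. Since $\frac d{dt}\langle\mathbf 1,x\rangle=-\sum_e\ell_e$, the total loss is integrable. It is also Lipschitz in time, so it tends to zero. Then all line angles and all $Q_i$ tend to zero, and so does $v$.

Now fix $t^*>0$. After $t^*$, replace $\tilde u$ by zero and ramp $\bar u$ linearly to zero at the permitted rate. Consider the set of $\lambda\in[0,1]$ for which the response to $\lambda u$ stays in $\mathcal D_\gamma$ forever. It contains zero and is closed by continuous dependence.

For $\lambda$ in this set, the response stays in $\mathcal D_{\gamma/2}$ and converges to rest modulo rotation. The rest state is exponentially stable modulo rotation, so nearby values of $\lambda$ also belong to the set. The set is therefore all of $[0,1]$. Taking $\lambda=1$ proves the claim up to the arbitrary time $t^*$. ∎

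The theorem imposes no regional or global power balance and no ramp limit on $\tilde u$. No equilibrium of the forced system is used.

### B. Fixed Voltages: An Explicit Certificate on Any Graph

Let $n_i=0$ and $V_i\equiv1$, and let $p^0$ be any nominal dispatch. Write

$$\dot\theta=f(\theta)+w(t),\qquad f_i(\theta)=m_i(p_i^0-P_i),\qquad w_i=m_i(p_i(t)-p^0_i).$$

Fix $\gamma\in(0,\pi/4)$ with $\tan\gamma<\min\{g_e/b_e,\,b_e/g_e\}$ on all lines. Define

$$\operatorname{spr}\theta=\tfrac12\big(\max_if_i(\theta)-\min_if_i(\theta)\big),\qquad\epsilon_*=\min_{\partial\mathcal D_\gamma}\operatorname{spr}\theta,$$

$$K=\max_i\,m_i\sum_k\frac{g_{ik}^2+b_{ik}^2}{g_{ik}\cos\gamma-b_{ik}\sin\gamma}.$$

The static margin $\epsilon_*$ is a variant of the min-max frequency deviation of [4].

**Theorem 3 (Fixed-Voltage Certificate).**

*(i) On any connected graph, let $\theta(0)\in\mathcal D_\gamma$, $\operatorname{spr}\theta(0)\le\delta$, and $\|w(t)\|_\infty\le\delta$, with $0<\delta\le K/4$. The trajectory stays in $\mathcal D_\gamma$ for all $t\ge0$ if*

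$$\bar\omega:=4\sqrt{K\delta}\,\log_2\big(16D\sqrt{K/\delta}\big)<\epsilon_* .$$

*(ii) Suppose that the graph and $m_i,g_e,b_e$ satisfy Definition 1 with $d=2$, and that $\tan\gamma<\Lambda^{-2}$. There is $c=c(\Lambda,\gamma)>0$ such that $\|p^0\|_\infty\le c$ implies $\epsilon_*\ge c$. Moreover, $\delta^\star(\gamma)\ge c/\ln^2N$.*

*Proof.* (i) Pass to a rotating frame in which $\|f(\theta(0))\|_\infty\le\delta$. Extend the trajectory to $t<0$ by $\theta=\theta(0)$ and $w=-f(\theta(0))$. Assume first that it never leaves $\mathcal D_\gamma$. On $[-\gamma,\gamma]$,

$$0<P_{ik}'\le\sqrt{g_{ik}^2+b_{ik}^2},\qquad P_{ik}''\ge g_{ik}\cos\gamma-b_{ik}\sin\gamma>0.$$

Use the copies of Theorem 1 with $s=2\sqrt{\delta/K}\le1$, and let $X=\bar\theta-\theta$. At a bus $i$ maximizing $X$, we have $\bar\theta_{ik}\ge\theta_{ik}$. Hence

$$
\begin{aligned}
&\tfrac{1+s}2P_{ik}(\theta^+_{ik})+\tfrac{1-s}2P_{ik}(\theta_{ik}^-)-P_{ik}(\theta_{ik})\\
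&\qquad\ge\tfrac12(\min P_{ik}'')\Delta_{ik}^2-s(\max P_{ik}')|\Delta_{ik}|\ \ge\ -\frac{s^2(\max P_{ik}')^2}{2\min P_{ik}''}.
\end{aligned}
$$

Thus $\max X$ grows at rate at most $2\delta+Ks^2/2=4\delta$. As in (8),

$$I(h)\le\tfrac12I(2h)+2\sqrt{K\delta}\,h.$$

By monotonicity of the flows, the maximum of $\pm(\theta-\theta(0))$ grows at rate at most $2\delta$. This gives $I(h)\le2\delta h+2D$. Take $h_0=1/(2K)$ and iterate $j=\lceil\log_2(2D\sqrt{K/\delta})\rceil$ times to obtain

$$I(h_0)/h_0\le2\delta+2(j+1)\sqrt{K\delta}.$$

Let $\omega=\sup_t\|f(\theta(t))\|_\infty<\infty$. The field $f$ is $2K$-Lipschitz in $\|\cdot\|_\infty$. Averaging the dynamics over a window of length $h_0$ gives $\omega\le I(h_0)/h_0+\delta+(\omega+\delta)/2$. Therefore $\omega\le7\delta+4(j+1)\sqrt{K\delta}\le\bar\omega$.

To remove the assumption, take any $t^*$ such that $\|f(\theta)\|_\infty<\epsilon_*$ on $[0,t^*]$, and switch $w$ off afterwards. In $\mathcal D_\gamma$, the Jacobian has nonnegative off-diagonal entries and zero row sums. Hence $\|f(\theta)\|_\infty$ no longer increases, as in [4, Lemma 2], and the boundary is never reached. The estimate above gives $\|f(\theta(t^*))\|_\infty\le\bar\omega$. By continuity, this norm never reaches $\epsilon_*$ along the original trajectory.

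(ii) Let $\theta\in\partial\mathcal D_\gamma$. A bus of smallest angle has $P_i\le0$, so every bus has $P_i\le C(\operatorname{spr}\theta+\|p^0\|_\infty)$. Apply Lemma 1 at a line $e$ with $|\theta_e|=\gamma$, using

$$\chi_i=\big(1-\ln(1+\operatorname{dist}(i,e))/\ln R\big)_+,\qquad R\ge2.$$

Each dyadic annulus contributes $O(\ln^{-2}R)$ to the gradient sum. Hence

$$c\gamma^2\le CR^2(\operatorname{spr}\theta+\|p^0\|_\infty)+C/\ln R.$$

A large constant $R$ gives the bound on $\epsilon_*$. The last claim follows from (i) with $p^0=0$. ∎

## V. Case Study: The Uniform Feeder

Consider a path of $N$ buses with identical parameters $m,\tau,g,b>0$ and $n\ge0$. The study is analytical.

### A. A Small and Slow Input That Breaks Synchronism

**Theorem 4 (Sharpness).** *Fix $\Gamma>0$ and $\varepsilon\in(0,1)$. For all large $N$, there is a smooth input of finite duration with*

$$\|u\|_\infty\le C/\ln^2N,\qquad\|\dot u\|_\infty\le N^{-1+\varepsilon}$$

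*that drives a line angle from rest to $\Gamma$. Here $C$ depends only on $\Gamma$, $\varepsilon$, and the feeder parameters.*

*Proof.* Number the buses by consecutive integers, with $0$ in the middle. For a slope $w\in\mathbb R$, let $\hat V(w)$ be the positive root of $1-V=2nb(1-\cos w)V^2$, and put

$$\Omega(w)=2mg\hat V(w)^2(1-\cos w).$$

Both functions are smooth and periodic. The wave $\theta_i=-wi-\Omega(w)t$, $V_i=\hat V(w)$ solves the unforced equations at interior buses. We let its slope vary slowly.

Put $\lambda=1/\ln N$. Choose a smooth $\chi$ equal to $\Gamma$ on $(-\infty,1-\varepsilon/2]$ and to zero on $[1-\varepsilon/4,\infty)$. With $C_1=1+2\|\chi'\|_\infty\|\Omega''\|_\infty$, define

$$\Psi(\xi,t)=\chi(\lambda\ln r),\qquad r=\sqrt{t^2+\xi^2/(C_1\lambda)^2}.$$

Then $|\Psi_\xi|\le\|\chi'\|_\infty/(C_1r)$ and $|\Psi_t|\le C\lambda/r$. For real $y,t$, consider

$$w=\Psi(\xi,t),\qquad\xi=y+\Omega'(w)t.$$

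The right side is a contraction in $w$ with factor at most $1/2$, so there is a unique smooth solution $w(y,t)$. With $\Theta=1-\Psi_\xi\Omega''t\in[1/2,3/2]$,

$$w_y=\Psi_\xi/\Theta,\qquad w_t-\Omega'(w)w_y=\Psi_t/\Theta .$$

Set $\phi=wy+\Omega(w)t$. Then $\phi_y=w+\xi w_y$ and $\phi_t=\Omega(w)+\xi w_t$. Since $|\xi|\le C_1\lambda r$,

$$\phi_t-\Omega(\phi_y)=\xi\big(w_t-\Omega'(w)w_y\big)+O(\xi^2w_y^2)=O(\lambda^2).\tag{10}$$

Derivatives of $\Psi$ of order $1\le j\le3$ are $O(\lambda^{-j}r^{-j})$. Implicit differentiation, with $|t|\le r$, bounds those of $w$ by $O(\lambda^{-C}r^{-j})$. Also, $w$ is constant where $r<N^{1-\varepsilon/2}$. Hence all second and third derivatives of $\phi$ are $O(\zeta)$, where $\zeta=\lambda^{-C}N^{-1+\varepsilon/2}$.

Prescribe $\theta_i=-\phi(i,t)$ and $V_i=\hat V(\phi_y(i,t))$, and define $u$ so that (1) holds exactly. If $n=0$, then $V\equiv1$ and we take $q=0$. We have $\theta_i-\theta_{i\pm1}=\pm\phi_y+O(\zeta)$ and $V_{i\pm1}=V_i+O(\zeta)$. Together with (10), these give $p=O(\lambda^2)$ and $q=O(\zeta)$. Since $\ddot\theta_i$, $\dot\theta_{ik}$, $\dot V_i$, and $\ddot V_i$ are $O(\zeta)$, so is $\dot u$.

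The function $\phi$ vanishes unless $|t|,|y|\le CN^{1-\varepsilon/4}$. The ends of the feeder therefore remain at rest, and the whole feeder is initially at rest. At $t=0$ we have $\theta_0-\theta_1=\Gamma$. A time shift completes the proof. ∎

**Corollary 1 (Scaling Law).** *Fix $1\le d<2$, $\Lambda\ge3$, and $\gamma\in(0,1)$. For all large $N$, the infimum over $N$-bus networks in $\mathcal N(d,\Lambda)$ satisfies*

$$\frac{c}{(\ln N)^2(\ln\ln N)^{a^2}}\le\inf\delta^\star(\gamma)\le\frac C{(\ln N)^2}.$$

*In the fixed-voltage setting of Theorem 3(ii), the infimum has order exactly $(\ln N)^{-2}$.*

*Proof.* For the lower bounds, use Theorem 2 with $\bar u=0$ and domain size $c(\ln\ln N)^{-a}\le\gamma$, or use Theorem 3(ii). For the upper bounds, apply Theorem 4 with $\Gamma=2\pi$ to the feeder with unit parameters, taking $n=0$ for fixed voltages. ∎

*Remark 1.* Let $n>0$. If the input of Theorem 4 is played $N^{2\varepsilon}$ times more slowly, it qualifies as $\bar u$ in Theorem 2 for large $N$ and is safe. The same sequence of injections is thus harmless at ramp rate $N^{-1-\varepsilon}$ and breaks synchronism at $N^{-1+\varepsilon}$. An assessment based on frozen injections cannot distinguish the two.

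### B. Comparison With Lossless, Linear, and Contraction Analysis

Suppose that $g=0$, and inject $+\delta$ on one half of the feeder and $-\delta$ on the other. In $\mathcal D_\gamma$, the middle line carries a bounded flow. The mean angles of the halves therefore separate at rate at least $m(2\delta-C/N)$, and the tolerance is $O(1/N)$. The same argument applies to the lossy model linearized at rest, whose flows also satisfy $P_{ik}=-P_{ki}$.

The Jacobian at rest decomposes along the eigenvectors of the path Laplacian and has a nonzero eigenvalue of order $N^{-2}$. Any semi-contraction rate on a domain containing the rest state is thus $O(N^{-2})$. The tube radius in [1] is proportional to $\|u\|_2$ divided by this rate, so it certifies at most $O(N^{-5/2})$ per bus.

**Table I.** Admissible amplitude per bus on a uniform feeder, starting from rest.

| Model or method | Amplitude |
|---|---|
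| Contraction tube of [1] | $O(N^{-5/2})$ |
| Lossless or linearized model | $O(N^{-1})$ |
| Lossy model, fixed voltages | $\Theta((\ln N)^{-2})$ |
| Lossy model, voltage droop | $(\ln N)^{-2+o(1)}$ |
| Same, with $u(0)=0$ and ramp rate at most $N^{-1-\varepsilon}$ | at least $c(\ln\ln N)^{-a^2}$ |

## VI. Conclusion

On shunt-free lossy networks with uniformly bounded parameters and subquadratic growth, the worst-case tolerance of first-order droop control to persistent fluctuations is $(\ln N)^{-2+o(1)}$ per bus. The gain over the lossless order $1/N$ comes from the convexity of line losses, which linearization at rest discards.

The guarantee concerns confinement to the admissible domain. It does not assert efficiency, since surplus power may be dissipated in the lines. The constants in Theorem 2 are not optimized and are too conservative for design, whereas Theorem 3(i) is explicit. For the coupled model, removing the $\ln\ln N$ factor and treating $d=2$, shunt loads, and inertia remain open.

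## Appendix A: Proof of Lemma 2

(i) We use Moser's logarithmic test function [12]. Fix a line $e_0$, and put $R=\omega^{-1/2}$ and $\chi=(1-\operatorname{dist}(\cdot,e_0)/R)_+$. On a line $e$, let $y_e=\min_ey$, $\chi_e=\max_e\chi$, and $o_e=\operatorname{osc}_ey/y_e\le2\kappa_0$. On its four sites,

$$y_e\chi^2/y=\chi_e^2(2-y/y_e)+O(\chi_e^2o_e^2+\chi_e\operatorname{osc}_e\chi).$$

For $\kappa_0$ small, (3) gives

$$-\mathfrak a_e(\chi^2/y,y)\ge c\chi_e^2o_e^2-C(\operatorname{osc}_e\chi)^2.$$

The left sides sum to $\langle\chi^2/y,Ay\rangle\le C\omega R^d$. Hence $o_{e_0}^2\le C(\omega R^d+R^{d-2})\le C\omega^{4\sigma}$.

(ii) Choose $\nu$ so that the bound in (i) is at most $\kappa_0/2$ for $\omega\le\nu$. For $\omega\in(0,\nu]$, let $y(\omega)$ be a fixed column of $\omega(\omega I-A)^{-1}$. It is nonzero, continuous in $\omega$, and satisfies $Ay\le\omega y$. As $\omega\to0$, it tends to a positive constant vector.

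The set of $\omega$ for which $y(\omega)$ is $\kappa_0/2$-regular is thus nonempty. It is closed, because a nonzero limit of such vectors is positive on a connected graph. It is open by (i). Hence it contains $\nu$. The statement for rows follows from (4). ∎

## Appendix B: Proof of Lemma 3

Let $\tilde A=AG=\nu(G-I)$ be the Yosida approximation of $A$. Put $E(t)=e^{tA}$ and

$$\tilde E(t)=e^{t\tilde A}=e^{-\nu t}\sum_{j\ge0}\frac{(\nu t)^j}{j!}G^j\ \ge0.$$

Let $\mathbb J$ have all entries equal to one, so that $A\mathbb J=\mathbb JA=0$. Define

$$\eta=2^{-L},\qquad W(t)=\tilde E(t)+\eta\mathbb J,\qquad T_0=L^{4/\sigma},\qquad T_1=T_0^{1/\sigma^2}=\sqrt T.$$

Throughout, $L$ is sufficiently large.

### A. Spatial Decay

We use exponential weights as in [13]. Let $[\phi]\le\lambda\le c$. On each line, subtracting a constant from $\phi$ and using (3) gives

$$\mathfrak a_e(e^\phi x,e^{-\phi}x)\ge-C\lambda^2\max_e|x|^2.$$

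Hence $\langle x,e^\phi Ae^{-\phi}x\rangle\le C\lambda^2\|x\|^2$ and $\|e^\phi Ge^{-\phi}\|\le1+C\lambda^2$. It follows that $\|e^\phi Me^{-\phi}\|\le e^{C\lambda^2t}$ for $M=E(t)$ and $M=\tilde E(t)$. For $M=\Phi$, there is an additional factor $e^{Ct/T^3}$.

Let $S\ge1$ and $t\le2S$. Take $\phi=\pm\lambda\operatorname{dist}(\alpha,\cdot)$, with $\lambda$ a small multiple of $S^{-1/2}$. Cauchy–Schwarz and the growth bound give

$$\sum_\beta\big(|M(\alpha,\beta)|+|M(\beta,\alpha)|\big)\,e^{c\operatorname{dist}(\alpha,\beta)/\sqrt S}\le C\sqrt S.\tag{11}$$

This holds for $E(t)$ and $\tilde E(t)$, and for $\Phi$ with $S=T$. Since $\Phi\mathbf 1=\mathbf 1$, part (i) follows.

### B. Analyticity and a Return Estimate

By (3), the complex numerical range of $-A$ lies in a fixed sector $|\operatorname{Im}\zeta|\le C\operatorname{Re}\zeta$. So does that of $-\tilde A$, because $y=Gx$ gives

$$\langle x,-\tilde Ax\rangle=\langle y,-Ay\rangle+\|Ay\|^2/\nu.$$

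Hence there is a constant $\vartheta\in(0,1/4)$ such that $\|E(\zeta)\|,\|\tilde E(\zeta)\|\le1$ for complex $|\zeta-t|\le2\vartheta t$. Cauchy's estimate and the semigroup property give

$$\|A^jE(t)\|,\ \|\tilde A^j\tilde E(t)\|\le(Cj/t)^j.\tag{12}$$

Each $G^j$ with $j\ge1$ has $\kappa_0/2$-regular rows and columns. By (4), it follows that $\tilde E(t)(\beta,\alpha)\ge c\tilde E(t)(\alpha,\beta)$.

Let $t\ge2$ and $0\le t'\le t$. Row $\alpha$ of $\tilde E(t'/2)$ has total mass one. By (11), at least half of this mass lies within distance $C\sqrt t\ln t$ of $\alpha$. Cauchy–Schwarz gives

$$\tilde E(t')(\alpha,\alpha)\ge c\sum_\beta\mu_\beta\tilde E(t'/2)(\alpha,\beta)^2\ge c(\sqrt t\ln t)^{-d}\ge c\,t^{-1+3\sigma}.$$

Positivity and the semigroup property now imply

$$0\le\tilde E(t-t')\le Ct^{1-3\sigma}\tilde E(t).\tag{13}$$

### C. Entrywise Derivative Bounds

Let $t\ge T_0$, and fix an entry of $\tilde E$. Its Taylor polynomial of degree $L$ at $t$ approximates it within $C\eta$ on $[t-\vartheta t,t]$. By (13), the absolute value of this polynomial is bounded there by the corresponding entry of $Ct^{1-3\sigma}W(t)$.

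Markov's inequality [14] states that $\|p'\|_\infty\le2L^2\|p\|_\infty/l$ for a polynomial of degree at most $L$ on an interval of length $l$. Applying it repeatedly gives

$$|\tilde A^j\tilde E(t)|\le t^{1-3\sigma}(CL^2/t)^j\,W(t),\qquad1\le j\le L.\tag{14}$$

Since $L^4\le t^\sigma$, the case $j=1$ gives $|\dot W|\le t^{-2\sigma}W$.

The rows and columns of $W(t)$ are $\kappa_0$-regular, because its only irregular term $e^{-\nu t}I$ is negligible compared with $\eta\mathbb J$. Moreover, $A=(I-A/\nu)\tilde A$ and $|I-A/\nu|\le CU$. Hence $|AW|\le Ct^{-2\sigma}W$. Lemma 2(i) and (4) show that

$$\text{the rows and columns of }W(t)\text{ are }t^{-\sigma^2}\text{-regular.}\tag{15}$$

Next, note that

$$A-\tilde A=-A^2G/\nu=-(I-A/\nu)\tilde A^2/\nu .$$

The function $E_\lambda=E(\lambda t)\tilde E((1-\lambda)t)$ has $j$th derivative $t^j(A-\tilde A)^jE_\lambda$. At $\lambda=0$ and for $1\le j\le L/2$, inequality (14) bounds this derivative entrywise by $t^{1-3\sigma}(CL^4/t)^jW(t)$. These bounds sum to at most $Ct^{-2\sigma}W(t)$.

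For any $\lambda\in[0,1]$, one factor of $E_\lambda$ has time at least $t/2$. By (12), the derivative of order $j=\lceil L/2\rceil$ has norm at most $(CL^2/t)^j\le\eta/t$. Taylor's formula therefore yields

$$|E(t)-\tilde E(t)|\le t^{-\sigma}W(t),\qquad t\ge T_0.\tag{16}$$

In particular, $|E(t)|\le2W(t)$.

### D. Time-Varying Perturbations

For $t\ge T_1$ and $0\le t'\le2T$, we claim that

$$W(t)\,U\,|E(t')|\le C\sqrt T\,W(t+t'),\qquad|E(t')|\,U\,W(t)\le C\sqrt T\,W(t+t').\tag{17}$$

First, $W(t)U\le CW(t)$. If $t'\le T_0$, then $W(t)$ is $1/T_0$-regular, and (11) with $S=T_0$ gives $W(t)|E(t')|\le C\sqrt{T_0}\,W(t)$. The bound on $\dot W$ gives $W(t)\le CW(t+t')$. If $t'\ge T_0$, then

$$W(t)|E(t')|\le2\tilde E(t)W(t')+\eta\mathbb J|E(t')|\le2W(t+t')+C\sqrt T\eta\mathbb J.$$

The second inequality in (17) follows in the same way.

Let $t\in[T,2T]$, and expand $\Phi$ in the Dyson series around $E$. Its $j$th term integrates products

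$$E(t_0)(J-A)E(t_1)\cdots(J-A)E(t_j),\qquad t_0+\dots+t_j=t,$$

over a set of volume at most $(2T)^j$.

If $j+1\le T_1$, some $t_l$ is at least $T_1$. Bound that factor by $2W(t_l)$ and absorb the others successively with (17). The term is at most $2(CT^{-3/2})^jW(t)$ in absolute value. If $j+1>T_1$, inequality (11) bounds its entries by $C\sqrt T(CT^{-3/2})^j$, and these bounds sum to at most $\eta/T$. Together with (16),

$$|\Phi+\eta\mathbb J-W(t)|\le2T^{-\sigma}W(t).\tag{18}$$

Finally, put

$$\psi_\beta=\eta\exp\big(-(\operatorname{dist}(\alpha,\beta)-T)_+/T\big),\qquad\pi=\Phi(\alpha,\cdot)+\psi .$$

Within distance $T$ of $\alpha$, the vector $\pi$ is $\kappa$-regular by (15) and (18). At distances at least $T-1$, inequality (11) gives $|\Phi(\alpha,\beta)|\le\psi_\beta/T$, so $\pi$ is $\kappa$-regular there too. Every adjacent pair lies in one of these two regions. The weighted sum of $\psi$ in part (ii) is at most $C\eta T^3\le2^{-L/2}$. ∎

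## Appendix C: Proof of Lemma 4

For $t-t_0\le2T$, the claim follows from variation of constants and Lemma 3(i). Otherwise choose $t_1\in[t_0,t_0+T)$ with $t-t_1$ a multiple of $T$, and define $Y(t')=\Phi(t'+T,t')X(t')$. Lemma 3(i) gives $[Y]\le CT^{-2}$ and

$$\max Y(t_1)\le\max X(t_0)+CT^2(z_1+[X(t_0)]),\qquad\|X(t)-Y(t-T)\|_\infty\le CT^2z_1.$$

Furthermore,

$$Y(t'+T)=\Phi(t'+2T,t'+T)Y(t')+\int_{t'}^{t'+T}\Phi(t'+2T,t'')z(t'')\,dt''.$$

Lemma 3(ii) applies to every transition matrix in this identity. Since $\langle\pi,\mathbf 1\rangle=1+\langle\psi,\mathbf 1\rangle\le2$, each component of the integrand is at most $2z_0+2^{-L/2}$.

Let $\bar Y=\max Y(t')$. If $Y_\alpha(t')\le\bar Y-1$, component $\alpha$ of the first term is at most $Y_\alpha+CT[Y]\le\bar Y$. Otherwise $\bar Y-Y_\beta\le1+\operatorname{dist}(\alpha,\beta)$ for all $\beta$, and this component exceeds $\bar Y$ by at most

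$$\langle\psi,\bar Y\mathbf 1-Y\rangle\le2^{-L/2}.$$

Thus $\max Y$ increases by at most $CT(z_0+2^{-L/2})$ per step. Summing from $t_1$ to $t-T$ proves the lemma. ∎
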